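# A Convergent Approximate Policy Iteration Algorithm with One Transition per Policy Update for Markov Decision Processes with Continuous State and Action Spaces

Claude

*Autonomous unpublished manuscript*

Abstract— **Ma and Powell proved that recursive least squares approximate policy iteration converges in the mean if policy value functions are linear in known basis functions and each policy is simulated long enough for the evaluation errors to vanish. We show that the inner evaluation loop can be removed. With a different rank-one gain recursion, the exactly greedy policy may be updated after every transition of a single on-policy trajectory. The value estimates and the values of the policies then converge to the optimal value function almost surely, with mean square error $O(1/t)$ in the sup norm. If greedy policies are discontinuous, a fixed number of transitions per update suffices under an excitation condition. No mixing rate, concentrability or Bellman completeness is assumed.**

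## I. INTRODUCTION

Convergence theory for approximate policy iteration mostly concerns nested loops, in which a policy is evaluated accurately before it is improved. Implementations often improve the policy after a few transitions. With function approximation, this is hard to justify: each update changes both the function being estimated and the distribution of the data.

Ma and Powell [1] studied recursive least squares approximate policy iteration (RLSAPI) for continuous Markov decision processes (MDPs) whose policy value functions lie in the span of $F$ known basis functions. Their main result [1, Theorem 4.2 and Corollary 4.1] is convergence in the mean. It requires evaluation errors that tend to zero, so the inner loops must in general grow without bound, at a speed that depends on the unknown chain. It gives no rate in the number of transitions.

This paper replaces the gain recursion of RLSAPI by another with the same $O(F^2)$ cost. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. We prove the following.

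1. In the setting of [1], with unique greedy actions, **one transition per policy update suffices**. Convergence is almost sure, and the mean square error of the last iterate has the optimal order $1/t$.
2. Without continuity, the same holds under an excitation condition for every inner loop length above a polynomial threshold. The threshold does not depend on the accuracy. In both cases only greedy policies need linear values, and an approximation error causes a proportional limiting error.
3. If randomly perturbed greedy policies have linear values and excite the basis, one transition per update suffices without continuity. The sample complexity has leading term $\tilde O(FH^5\lambda^{-2}\varepsilon^{-2})$, where $\lambda$ measures excitation.

The new gain produces instrumental variables whose cumulative product with the regressors tracks a multiple of the identity along each sample path. This identity takes the place of both the inner loop and a mixing argument.

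| | Setting | Data | Data per update | Policy | Guarantee |
|---|---|---|---|---|---|
| [1] | linear, continuous actions | on-policy | unbounded | greedy | mean convergence |
| [5] | linear, finite actions | simulator | grows as $\varepsilon\to0$ | cautious greedy | $\tilde O(F^2H^6\varepsilon^{-2})$ |
| [8] | tabular | simulator | full rollouts | greedy | a.s. convergence |
| [11] | linear, finite actions | restarts | a rollout | lookahead | error bound |
| [12], [13] | linear, finite actions | on-policy | 1 transition | soft | limit may be suboptimal |
| [17] | tabular | off-policy | 1 transition | mixture | $\tilde O(H^{14}\varepsilon^{-2})$ |
| Thm. 4.1 | linear, continuous actions | on-policy | 1, or a fixed number | greedy | a.s., mean square $O(1/t)$ |
| Thm. 5.1 | linear, continuous actions | on-policy | 1 transition | perturbed greedy | $\tilde O(FH^5\lambda^{-2}\varepsilon^{-2})$ |

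Fig. 1. Related guarantees (leading terms; assumptions differ between rows)

Section II discusses earlier work, and section III gives the assumptions and the algorithm. Section IV proves the main theorem, and section V treats perturbed policies. Section VI shows by example that the least squares gain can fail with a fixed inner loop. Section VII concludes.

## II. LITERATURE REVIEW

The related work falls into three groups.

### A. Policy iteration with accurate evaluation

Least squares temporal difference learning was derived by instrumental variables in [2], and [3] gives finite-sample bounds for its use in policy iteration. When every policy has linear action values, polynomial sample complexity is known with a simulator [4], [5] and in episodic online learning [6]. These methods work in batches and need no excitation assumption. Thus the exponent in $\varepsilon^{-2}$ is already known for nested loops.

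### B. Algorithms without accurate evaluation

Online least squares policy iteration is studied empirically in [7]. Tsitsiklis [8] proves convergence of tabular optimistic policy iteration when all states are updated equally often. There are counterexamples for unequal frequencies [9], [10], and deep lookahead restores convergence [11].

Linear SARSA converges if the policy has a sufficiently small Lipschitz constant in the parameter [12], [13], which in general excludes greedy policies. Zap Q-learning [14] follows a Newton flow by means of a matrix gain. Its convergence theory uses a fixed behavior policy, and the difficulties of parameter-dependent sampling are discussed in [15].

Single-loop actor-critic methods reach stationary points with a linear critic [16]. Global optimality with $\tilde O(\varepsilon^{-2})$ samples was recently obtained for tabular problems [17], [18], and there are also global results for linear quadratic control [19]. We know of no earlier proof of convergence to the optimum for exactly greedy, on-policy, single-transition updates with general linear policy values.

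### C. Related techniques

The one-sided Bellman residual inequality in section IV is from [8]. Matrix gains that avoid inversion appear in [15]. The closest relative of our instruments is the decorrelating weights for adaptive regression in [20]. Temporal difference methods were analyzed along arbitrary paths in [21]. Our step size is the rescaled linear one of [22], and section V uses Gaussian smoothing as in [23].

## III. ALGORITHM AND RELATED PRELIMINARIES

### A. Markov decision process

The state space $\mathcal S$, action space $\mathcal X$ and post-decision state space $\mathcal Y$ are Borel spaces. Action $x$ in state $s$ earns $C(s,x)\in[-1,1]$ and leads to the post-decision state $y=f(s,x)$. The next state has the unknown law $P(\cdot|y)$. As in [1], $C$ and $f$ are known, and $0<\gamma<1$.

The basis $\phi:\mathcal Y\to\mathbb R^F$ satisfies $\|\phi(y)\|\le1$, and $V_\theta=\phi^T\theta$. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is its supremum over $\mathcal Y$. We assume that a jointly measurable selection
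$$\pi_\theta(s)\in\arg\max_{x}\{C(s,x)+\gamma V_\theta(f(s,x))\}\tag{1}$$
exists, and we fix one.

### B. Contraction operators

Let $P_\pi$ be the kernel of the post-decision chain under $\pi$, and write $P_\theta=P_{\pi_\theta}$. Define
$$\mathcal M_\pi V(y)=\int C(s,\pi(s))P(ds|y)+\gamma P_\pi V(y),$$
$$\mathcal MV(y)=\int\sup_x\{C(s,x)+\gamma V(f(s,x))\}P(ds|y).$$
For a randomized policy we also average over the action. These operators are monotone $\gamma$-contractions, and their fixed points satisfy $-H\le V^\pi\le V^*\le H$ [24]. Hence the residual $b(\theta)=\mathcal MV_\theta-V_\theta$ satisfies
$$\|b(\theta)-b(\theta')\|_\infty\le2\|V_\theta-V_{\theta'}\|_\infty,\qquad\|b(\theta)\|_\infty\le2\|V_\theta-V^*\|_\infty.\tag{2}$$

### C. Value functions and Markov chains

Fix $R\ge H$ and let $\Theta=\{\theta:\|\theta\|\le R\}$.

*Assumption 3.1 (Values of greedy policies):* There are $\varepsilon_0\ge0$ and a measurable map $v$ such that $\|v(\theta)\|\le R/2$ and $\|V^{\pi_\theta}-V_{v(\theta)}\|_\infty\le\varepsilon_0$ for all $\theta\in\Theta$.

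*Assumption 3.2 (Excitation):* There are $m\ge1$ and $\lambda>0$ such that
$$\frac1m\sum_{j=0}^{m-1}P_\theta^j(\phi\phi^T)(y)\succeq\lambda I\qquad\text{for all }\theta\in\Theta,\ y\in\mathcal Y.$$

This condition permits periodic and reducible chains. It implies $\sqrt\lambda\|\theta\|\le\|V_\theta\|_\infty\le\|\theta\|$.

*Definition 3.1 (Regular model):* The model is regular if:

- the three spaces are compact metric, $C,f,\phi$ are continuous, and $P$ is weakly continuous;
- the maximizer in (1) is unique for all $\theta\in\Theta$ and $s\in\mathcal S$;
- each $P_\theta$, $\theta\in\Theta$, has a unique invariant probability $\mu_\theta$, and $\int\phi\phi^Td\mu_\theta$ is nonsingular.

The last condition is weaker than the positive Harris recurrence and orthonormality used in [1]. That paper takes greedy policies to be single-valued and continuous, which we formalize as uniqueness of the maximizer. Models with ties are covered through Assumption 3.2 instead. The linearity assumption of [1] gives Assumption 3.1 with $\varepsilon_0=0$ and $R=2H\max\{\|\theta\|:\|V_\theta\|_\infty\le1\}$.

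### D. Algorithm details

Figure 2 gives the algorithm. The integer $M\ge1$ is the number of transitions per policy update. The map $\mathrm{clip}_d$ is Euclidean projection onto the ball of radius $d$ about the origin.

> **Step 0:** Choose $\theta_0\in\Theta$ and $y_0$. Set $G_0=0$.
>
> Do for $t=0,1,\dots$:
>
> **Step 1:** Set $\vartheta_t=\theta_{M\lfloor t/M\rfloor}$ and $\pi_t=\pi_{\vartheta_t}$.
>
> **Step 2:** Observe $s_{t+1}$ and take $x_{t+1}=\pi_t(s_{t+1})$. Set $c_t=C(s_{t+1},x_{t+1})$ and $y_{t+1}=f(s_{t+1},x_{t+1})$.
>
> **Step 3:** With $\phi_t=\phi(y_t)$, set $\psi_t=\phi_t-\gamma\phi_{t+1}$, $\ \delta_t=c_t-\psi_t^T\theta_t$ and $z_t=G_t\phi_t$.
>
> **Step 4:** Set $G_{t+1}=G_t+\eta(I-z_t\psi_t^T)$.
>
> **Step 5:** Set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t+\mathrm{clip}_{d_t}(\alpha_tz_t\delta_t)\big)$.

Fig. 2. Approximate policy iteration with a fixed number of transitions per update

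The main theorem uses
$$\eta=1-\gamma,\qquad\alpha_t=\frac H{t+H},\qquad d_t=(t+1)^{-1/2}.\tag{3}$$
None of these depends on the transition law. We write $\mathcal F_t$ for the history up to $y_t$. It determines $\theta_t$, $\pi_t$, $G_t$ and $z_t$.

## IV. CONVERGENCE RESULTS AND PROOFS

We first control the gain while the policy changes, and then turn to the value functions.

### A. Stability of the gain

*Lemma 4.1 (Excitation under changing policies):* A regular model satisfies Assumption 3.2. Suppose that (3) is used, and that either the model is regular, or Assumption 3.2 holds and $M\ge2m$. Then there is a deterministic $t_0$ such that
$$\mathbb E\Big[\sum_{i=t}^{t+2m-1}\phi_i\phi_i^T\,\Big|\,\mathcal F_t\Big]\succeq m\lambda I\qquad(t\ge t_0).\tag{4}$$

*Proof:* In a regular model, $\pi_\theta(s)$ is jointly continuous by the maximum theorem. Hence $(\theta,g)\mapsto P_\theta g$ is continuous from $\Theta\times\mathcal C(\mathcal Y)$ to $\mathcal C(\mathcal Y)$.

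Suppose Assumption 3.2 fails for $(m,\lambda)=(n,1/n)$ for every $n$. Then there are $\theta^{(n)}\in\Theta$, unit vectors $u_n$, and $n$-step average occupation measures $\nu_n$ of $P_{\theta^{(n)}}$ with $\int(u_n^T\phi)^2d\nu_n<1/n$. Pass to a subsequence with limit $(\theta,u,\nu)$. Since $|\int(P_{\theta^{(n)}}g-g)d\nu_n|\le2\|g\|_\infty/n$, we have $\nu=\mu_\theta$. Then $\int(u^T\phi)^2d\mu_\theta=0$, a contradiction.

Next, for $g=(u^T\phi)^2$ with $\|u\|=1$, and for $j<m$,
$$\mathbb E[g(y_{t+j})|\mathcal F_t]-P_{\pi_t}^jg(y_t)=\sum_{i<j}\mathbb E\big[(P_{\pi_{t+i}}-P_{\pi_t})P_{\pi_t}^{j-1-i}g(y_{t+i})\,\big|\,\mathcal F_t\big].\tag{5}$$
The functions $P_\theta^kg$ with $k<m$ range over a compact subset of $\mathcal C(\mathcal Y)$. Clipping bounds $\|\vartheta_{t+i}-\vartheta_t\|$ by a deterministic null sequence. So (5) is at most $\lambda/2$ in absolute value from some deterministic time on. Adding two windows of length $m$ gives (4).

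If instead $M\ge2m$, any $2m$ consecutive times contain $m$ consecutive times with the same policy, and Assumption 3.2 applies directly. ∎

*Lemma 4.2 (Bounds on the gain):* Assume (4) and $0<\eta\le1-\gamma$. Put $\tau=2H(1+4\eta m)^2/(\eta\lambda)$.

(i) For all $t$ and $r\ge1$, $\ \mathbb P(\|G_t\|>2\eta t_0+5\eta\tau r)\le5\sqrt Fe^{-r}$.

(ii) For deterministic $\omega_t\in[0,2]$,
$$\sum_{t=1}^T\omega_t\|G_t\|\le5\sqrt F\eta\tau\sum_{t=1}^T\omega_t+W_T,\qquad\text{where }\mathbb EW_T^2=O(T).$$

*Proof:* We have $G_t^T=\eta\sum_{k=1}^t\Pi_{k,t}$, where $\Pi_{t,t}=I$ and
$$\Pi_{k,t}=(I-\eta\psi_{t-1}\phi_{t-1}^T)\cdots(I-\eta\psi_k\phi_k^T).$$
Fix $k$ and a vector $u$. Set $u_t=\Pi_{k,t}u$ and $p_t=\phi_t^Tu_t$, so that $u_{t+1}=u_t-\eta p_t\psi_t$. Using $\phi_{t+1}^Tu_t=p_{t+1}+\eta p_t\phi_{t+1}^T\psi_t$, we obtain
$$\|u_{t+1}\|^2=\|u_t\|^2-2\eta p_t^2+2\eta\gamma p_tp_{t+1}+\eta^2p_t^2(\|\phi_t\|^2-\gamma^2\|\phi_{t+1}\|^2).$$
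Let $L_t=\|u_t\|^2-\eta\gamma p_t^2$. Since $2p_tp_{t+1}\le p_t^2+p_{t+1}^2$ and $\eta\gamma\le1/4$,
$$L_{t+1}\le L_t-\eta(1-\gamma)p_t^2,\qquad\tfrac34\|u_t\|^2\le L_t\le\|u_t\|^2.$$
In particular, $\|\Pi_{k,t}\|\le2/\sqrt3$ on every path.

For $i\ge t$ we have $|\phi_i^Tu_t-p_i|\le2\eta\sum_{j=t}^{i-1}|p_j|$. Summing over $t\le i<t+2m$ and applying the Cauchy–Schwarz inequality gives $\sum(\phi_i^Tu_t)^2\le(1+4\eta m)^2\sum p_i^2$. By (4), $\mathbb E[L_{t+2m}|\mathcal F_t]\le(1-2m/\tau)L_t$ for $t\ge\max(k,t_0)$. Note that $2m/\tau\le1/16$. Letting $u$ run over an orthonormal basis yields
$$\mathbb E[\|\Pi_{k,k+j}\|^2|\mathcal F_k]\le2Fe^{-j/\tau}\qquad(k\ge t_0).\tag{6}$$

For (i), let $j_0=\lceil2\tau r\rceil\le3\tau r$. In $\sum_k\|\Pi_{k,t}\|$, the terms with $k<t_0$ total at most $2t_0$, and those with $t-k<j_0$ total at most $4\tau r$. By (6), the remaining terms have total expectation at most $5\sqrt F\tau e^{-r}$. Markov's inequality gives (i).

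For (ii), the terms with $k<t_0$, summed over all $t$, have a finite second moment, by (6) at $k=t_0$ and the pathwise bound. For $t-j\ge t_0$, write $\|\Pi_{t-j,t}\|$ as its conditional mean given $\mathcal F_{t-j}$ plus a remainder $W_{t,j}$. The conditional means sum over $j$ to at most $5\sqrt F\tau$. We have $W_{t,0}=0$, and $W_{t,j}$ is orthogonal to $W_{t',j}$ when $|t-t'|\ge j$. Thus
$$\mathbb E\Big(\sum_{t\le T}\omega_tW_{t,j}\Big)^2\le16jTFe^{-j/\tau}.$$
Summing the $L^2$ norms over $j$ proves (ii). ∎

To describe one update, put $\kappa=H/\sqrt\lambda$ and
$$e_t=v(\vartheta_t)-\theta_t,\qquad J_t=\phi-\gamma P_{\pi_t}\phi,\qquad B_t=\mathcal M_{\pi_t}V_{\theta_t}-V_{\theta_t},$$
$$\xi_t=c_t+\gamma V^{\pi_t}(y_{t+1})-V^{\pi_t}(y_t).$$
Bellman's equation gives $\mathbb E[\xi_t|\mathcal F_t]=0$, $|\xi_t|\le2H$, and
$$V^{\pi_t}-V_{\theta_t}=(I-\gamma P_{\pi_t})^{-1}B_t.\tag{7}$$

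*Lemma 4.3 (Decomposition of the update):* Under Assumptions 3.1 and 3.2, $z_t\delta_t=e_t+w_t$, where
$$w_t=z_t\xi_t+z_t\chi_t-\eta^{-1}(G_{t+1}-G_t)e_t,\qquad|\chi_t|\le2\varepsilon_0.\tag{8}$$
Moreover,
$$\|J_t^Te_t-B_t\|_\infty\le2\varepsilon_0,\qquad\|e_t\|\le\kappa(\|B_t\|_\infty+2\varepsilon_0),\tag{9}$$
$$\|e_t-e_{t-1}\|\le\kappa\big(\|B_t-B_{t-1}\|_\infty+\|J_t-J_{t-1}\|_\infty\|e_{t-1}\|+4\varepsilon_0\big).\tag{10}$$
For any vectors $h_i$,
$$\begin{aligned}\Big|\sum_{i=k}^{t-1}h_i^T(G_{i+1}-G_i)e_i\Big|\le{}&\|h_{t-1}\|\|G_t\|\|e_{t-1}\|+\|h_k\|\|G_k\|\|e_k\|\\&+\sum_{i=k+1}^{t-1}\|G_i\|\big(\|h_i-h_{i-1}\|\|e_{i-1}\|+\|h_i\|\|e_i-e_{i-1}\|\big).\end{aligned}\tag{11}$$

*Proof:* Assumption 3.1 gives $\delta_t=\xi_t+\psi_t^Te_t+\chi_t$. Step 4 gives $z_t\psi_t^T=I-\eta^{-1}(G_{t+1}-G_t)$. This proves (8).

For every vector $u$, $J_t^Tu=(I-\gamma P_{\pi_t})V_u$, so $\|u\|\le\kappa\|J_t^Tu\|_\infty$. Together with (7), this proves (9). It also proves (10), because
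$$J_t^T(e_t-e_{t-1})=J_t^Te_t-J_{t-1}^Te_{t-1}-(J_t-J_{t-1})^Te_{t-1}.$$
Finally, (11) is summation by parts. ∎

### B. Almost sure and mean square convergence

Define the error after $t$ transitions by
$$\mathcal E_t=\|V_{\theta_t}-V^*\|_\infty+\|V^{\pi_t}-V^*\|_\infty.$$

*Theorem 4.1 (Convergence with a fixed inner loop):* Let Assumption 3.1 hold, and use the parameters (3). There are constants $M_0$ and $K_*$, bounded by polynomials in $F,H,m,1/\lambda$, with the following property. Suppose that either

(a) the model is regular and $M\ge1$ is arbitrary, or

(b) Assumption 3.2 holds and $M\ge M_0$.

Then there is $K'<\infty$ such that
$$\mathbb E\sup_{u\ge t}\big((\mathcal E_u-K_*\varepsilon_0)^+\big)^2\le K'/t\qquad(t\ge1).$$
In particular, if $\varepsilon_0=0$, then $\mathcal E_t\to0$ almost surely and $\mathbb E\mathcal E_t^2\le K'/t$.

*Proof:* The letter $K$ denotes constants bounded by polynomials in $F,H,m,1/\lambda$. They may change between occurrences. They do not depend on $M$ or on a number $\rho\in(0,1]$, which we will choose to be the reciprocal of such a polynomial. Constants in $O(\cdot)$ are deterministic and may also depend on $M$, $R$, $\rho$ and the model.

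Since $\mathcal E_t\le4R$, by enlarging $K_*$ we may assume that $\varepsilon_0\le\rho R$. Let $q=\lceil200H^2\rceil$, and let $T$ be a sufficiently large power of $q$. Put
$$D_t=\|V_{\theta_t}-V^*\|_\infty,\qquad\bar D=\max_{T\le t\le qT}D_t.$$

*1) Weighted sums of the errors $w_i$.* Since $\pi_t$ is greedy for $\vartheta_t$, we have $0\le b(\theta_t)-B_t\le2\|\theta_t-\vartheta_t\|$. Clipping and (2) give
$$\|B_t-b(\theta_t)\|_\infty+\|B_t-B_{t-1}\|_\infty=O(T^{-1/2})\qquad(t\ge T/q).\tag{12}$$

There are deterministic $\omega_t\in[0,2]$ that bound both $\|J_t-J_{t-1}\|_\infty$ and $\|\theta_t-\theta_{t-1}\|/R$, and satisfy $\limsup_n n^{-1}\sum_{t\le n}\omega_t\le\rho$. In case (a), uniform continuity allows $\omega_t\to0$. In case (b), take $\omega_t=2$ at multiples of $M$ and $\omega_t=d_{t-1}/R$ elsewhere, and set $M_0=\max(2m,2/\rho)$.

By Lemma 4.2, with probability $1-O(1/T)$,
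$$\max_{t\le qT}\|G_t\|\le T^{1/4},\qquad\sum_{t\le qT}\|G_t\|\le KT,\qquad\sum_{t\le qT}\omega_t\|G_t\|\le K\rho T.\tag{13}$$
On this event, $\|\alpha_tz_t\delta_t\|=O(T^{-3/4})$ for $T/q\le t\le qT$, so no clipping occurs at these times.

Call an adapted sequence $h=(h_i)$ *admissible* if $\|h_i\|\le2$ and $\|h_i-h_{i-1}\|\le\omega_i$. Constant unit vectors, $(\theta_i/R)$, and $J(y)=(J_i(y))$ for fixed $y$ are admissible. Define
$$N(h)=\frac1T\max_{k<t\le qT}\Big|\sum_{i=k}^{t-1}h_i^Tz_i\xi_i\Big|.$$
Lemma 4.2(i) gives $\sup_t\mathbb E\|G_t\|^4<\infty$. By the Burkholder–Davis–Gundy inequality, $\mathbb EN(h)^4=O(T^{-2})$, uniformly over admissible $h$.

The weights $a_{i,t}=\alpha_i\prod_{j=i+1}^{t-1}(1-\alpha_j)$ sum over $i<t$ to at most 1. They increase in $i$, since $a_{i+1,t}/a_{i,t}=(i+H)/(i+1)$. For $i\ge T/q$ they are at most $Hq/T$. By Abel summation, a sum with these weights is therefore bounded by $Hq/T$ times the largest absolute unweighted sum over a subinterval.

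In (11), the boundary terms are $O(T^{1/4})$, since $\|e_i\|\le3R/2$. By (10) and (12), the $i$th summand is at most
$$\|G_i\|\big((1+2\kappa)\omega_i\|e_{i-1}\|+8\kappa\varepsilon_0+O(T^{-1/2})\big).$$
Thus (8) and (13) give, for every admissible $h$ and $T/q\le k<t\le qT$,
$$\Big|\sum_{i=k}^{t-1}a_{i,t}h_i^Tw_i\Big|\le K\Big(N(h)+\rho\max_{k\le i\le qT}\|e_i\|+\varepsilon_0\Big)+O(T^{-1/2}).\tag{14}$$

*2) The projection is inactive.* Let $\mathcal G$ be the event that (13) holds and $N((\theta_i/R))\le\rho R$. Then $\mathbb P(\mathcal G^c)=O(1/T)$. All pathwise bounds in parts 2–4 are on $\mathcal G$.

We have $2\theta_t^Te_t\le R^2/4-\|\theta_t\|^2$. So, for $T/q\le t<qT$,
$$\|\theta_{t+1}\|^2\le(1-\alpha_t)\|\theta_t\|^2+\alpha_t\big(R^2/4+2\theta_t^Tw_t+O(T^{-1/2})\big).$$
For $t\ge k\ge H$,
$$\prod_{j=k}^{t-1}(1-\alpha_j)\le\prod_{j=k}^{t-1}\Big(1-\frac{\alpha_j}H\Big)=\frac{k+H-1}{t+H-1}\le\frac{2k}t.\tag{15}$$
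Unrolling from $T/q$ and using (14), we get
$$\|\theta_t\|^2\le R^2(2/q+1/4+K\rho)+O(T^{-1/2})\le R^2/2\qquad(T\le t\le qT),$$
provided that $K\rho\le1/8$. Hence $\theta_{t+1}=\theta_t+\alpha_t(e_t+w_t)$ at these times.

*3) A uniform lower bound on the residual.* Either $\pi_{t+1}=\pi_t$, or $\pi_{t+1}$ is greedy for $\theta_{t+1}$. In both cases, (9) gives
$$B_{t+1}\ge B_t-J_t^T(\theta_{t+1}-\theta_t)\ge(1-\alpha_t)B_t-\alpha_tJ_t^Tw_t-2\alpha_t\varepsilon_0.$$
Let $\Lambda_t=\prod_{j=T}^{t-1}(1-\alpha_j)$. By (2), (9) and (12), $B_T\ge-2D_T-O(T^{-1/2})$, and $\|e_i\|\le K(\bar D+\varepsilon_0)+O(T^{-1/2})$ on $[T,qT]$. Therefore, for every $y$ and $T\le t\le qT$,
$$b(\theta_t)(y)\ge-2\Lambda_tD_T-K\big(N(J(y))+\rho\bar D+\varepsilon_0\big)-O(T^{-1/2}).\tag{16}$$

We have no bound on $\sup_yN(J(y))$, so we reduce to finite sets of states. For $j\ge0$ let $r_j=2^jT^{-1/2}$ and $\Theta_j=\{\theta:\|V_\theta-V^*\|_\infty\le r_j\}$. In the norm $\|V_\theta\|_\infty$, this set has a $\rho r_j$-net of at most $(5/\rho)^F$ points. For each net point $\theta'$, choose a state where $b(\theta')$ is within $\rho r_j$ of its infimum. These states form a deterministic set $\mathcal Y_j$, and by (2),
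$$\inf_{\mathcal Y}b(\theta)\ge\min_{\mathcal Y_j}b(\theta)-5\rho r_j\qquad(\theta\in\Theta_j).\tag{17}$$

With $u_1,\dots,u_F$ the coordinate vectors, put
$$Z=T^{-1/2}+\mathbf 1_{\mathcal G^c}+\sum_{l=1}^FN(u_l)+\sup_{j\ge0,\ y\in\mathcal Y_j}\big(N(J(y))-\rho r_j\big)^+.$$
We have $((x-c)^+)^2\le x^4/c^2$ for $x\ge0$, $c>0$, and $\sum_jr_j^{-2}=O(T)$. It follows that $\mathbb EZ^2=O(1/T)$.

Take the least $j$ with $r_j\ge\bar D$, so that $r_j\le2\bar D+T^{-1/2}$. Write $\Delta$ for any bound of the form $K(\rho\bar D+\varepsilon_0)+O(Z)$. Then (12), (16) and (17) give
$$\inf_{\mathcal Y}B_t\ge-2\Lambda_tD_T-\Delta\qquad(T\le t\le qT).\tag{18}$$

*4) Contraction of the value error.* By (7), $V^{\pi_t}=V_{\theta_t}+B_t+\sum_{k\ge1}(\gamma P_{\pi_t})^kB_t$. Using (12), (18) and $\mathcal MV_{\theta_t}\ge V^*-\gamma D_t$, we find
$$0\le V^*-V^{\pi_t}\le\gamma D_t+2\gamma H\Lambda_tD_T+\Delta.$$

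Let $\theta_t'=\theta_t-\sum_{i=T}^{t-1}a_{i,t}w_i$ and $D_t'=\|V_{\theta'_t}-V^*\|_\infty$. By (14), $|D_t-D_t'|\le\Delta$. Also $\theta'_{t+1}=(1-\alpha_t)\theta'_t+\alpha_tv(\vartheta_t)$, so
$$D'_{t+1}\le(1-\alpha_t/H)D'_t+\alpha_t(2\gamma H\Lambda_tD_T+\Delta).$$
Hence $\Psi_t=D_t'+2H\Lambda_tD_T$ satisfies $\Psi_T\le3HD_T$ and $\Psi_{t+1}\le(1-\alpha_t/H)\Psi_t+\alpha_t\Delta$. By (15),
$$D_t\le3H\min(1,2T/t)D_T+K(\rho\bar D+\varepsilon_0)+O(Z).$$
Now fix $\rho$ so that $K\rho\le1/(6q)$, both here and in part 2. Maximizing over $t$, and then taking $t=qT$, gives
$$\bar D\le6HD_T+K\varepsilon_0+O(Z),\qquad D_{qT}\le\frac{7H}qD_T+K\varepsilon_0+O(Z).\tag{19}$$

*5) Conclusion.* The bounds (19) also hold off $\mathcal G$, where $Z\ge1$ and $D_t\le2R$. With $K$ as in (19), let $E_T$ be the $L^2$ norm of $(D_T-2K\varepsilon_0)^+$. Since $7H/q\le1/(2\sqrt q)$,
$$\sqrt{qT}\,E_{qT}\le\tfrac12\sqrt T\,E_T+O(1).$$
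Thus $E_T^2=O(1/T)$. By (19), $\mathbb E((\bar D-K\varepsilon_0)^+)^2=O(1/T)$ for a larger $K$.

Finally, (2), (7) and (12) give $\mathcal E_t\le4HD_t+O(t^{-1/2})$. Summing over the intervals $[T,qT]$ that meet $[t,\infty)$ proves the bound for large $t$. Small $t$ is absorbed in $K'$. The supremum in the theorem decreases in $t$, so it also tends to zero almost surely. ∎

In the regular case, a least squares estimate computed alongside the algorithm is asymptotically as accurate as if the optimal policy had been known from the start. Let $A_t=I+\sum_{i<t}\phi_i\psi_i^T$. This matrix is invertible, because $2ab\le a^2+b^2$ gives
$$u^TA_tu\ge\tfrac12\|u\|^2+(1-\gamma)\sum_{i<t}(u^T\phi_i)^2.\tag{20}$$

*Corollary 4.1 (Policy loss and limit law):* In case (a) with $\varepsilon_0=0$, we have $V^*=V_{\theta^*}$ for some $\theta^*\in\Theta$, and $\mathbb E\|V^{\pi_t}-V^*\|_\infty=o(t^{-1/2})$. The estimate $\hat\theta_t=A_t^{-1}\sum_{i<t}\phi_ic_i$ satisfies
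$$\sqrt t(\hat\theta_t-\theta^*)\Rightarrow\mathcal N(0,A^{-1}\Sigma A^{-T}).$$
Here $A=\mathbb E_*[\phi_0\psi_0^T]$, $\Sigma=\mathbb E_*[(c_0-\psi_0^T\theta^*)^2\phi_0\phi_0^T]$, and $\mathbb E_*$ refers to the stationary chain of the optimal policy $\pi_{\theta^*}$.

*Proof:* By Theorem 4.1, $\vartheta_t$ converges almost surely to such a $\theta^*$, and $\mathbb E\|\vartheta_t-\theta^*\|^2=O(1/t)$. From $\mathcal M_{\pi_{\theta^*}}V_\theta\le\mathcal M_{\pi_\theta}V_\theta$ we get
$$0\le V^*-\mathcal M_{\pi_\theta}V^*\le\gamma(P_{\theta^*}\phi-P_\theta\phi)^T(\theta^*-\theta).$$
Thus $\|V^*-V^{\pi_\theta}\|_\infty\le H\|P_{\theta^*}\phi-P_\theta\phi\|_\infty\|\theta-\theta^*\|$. Continuity, bounded convergence and the Cauchy–Schwarz inequality give the claim on the policy loss.

Since $c_i-\psi_i^T\theta^*=\xi_i+\psi_i^T(v(\vartheta_i)-\theta^*)$, that claim implies
$$A_t(\hat\theta_t-\theta^*)=\sum_{i<t}\phi_i\xi_i+o_{\mathbb P}(\sqrt t).$$
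For continuous $g$, the averages of $g(y_{i+1})-P_{\vartheta_i}g(y_i)$ tend to zero almost surely, and $P_{\vartheta_i}g\to P_{\theta^*}g$ uniformly. So every limit point of the empirical law of $(y_i)$ is invariant, and this law converges to $\mu_{\theta^*}$.

As functions of $y_i$, the conditional means of $\phi_i\psi_i^T$ and $\xi_i^2\phi_i\phi_i^T$ converge uniformly to their continuous counterparts under $\pi_{\theta^*}$. Hence $A_t/t\to A$, which is invertible by (20), and the averaged conditional covariance of $\phi_i\xi_i$ tends to $\Sigma$. The martingale central limit theorem for bounded increments completes the proof. ∎

*Remark 4.1 (Optimal order):* The order $1/t$ cannot be improved. With one action, $\phi\equiv1$ and independent $\pm1$ contributions, estimating $V^*$ amounts to estimating a Bernoulli mean.

*Remark 4.2 (Exploration):* If greedy policies do not excite the basis, exploration can be added without bias. With probability $p\le(1-\gamma)/2$, execute an action drawn from a fixed distribution. Keep $c_t$ equal to the contribution of the greedy action. Put $\psi_t=\phi_t-\gamma_t\phi_{t+1}$, where $\gamma_t=0$ on exploring steps and $\gamma_t=\gamma':=\gamma/(1-p)$ otherwise. Take $\eta=1-\gamma'\ge(1-\gamma)/2$.

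Lemma 4.2 then holds with $\gamma'$ in place of $\gamma$, since $2\gamma_tp_tp_{t+1}\le\gamma'(p_t^2+p_{t+1}^2)$. The variable $\xi_t$, defined with $\gamma_t$, is still a bounded martingale difference. So Theorem 4.1 holds for the original $V^*$, with the excitation or invariant measure condition imposed on the exploring chains.

## V. EXTENSION TO PERTURBED GREEDY POLICIES

A small perturbation permits $M=1$ without continuity and gives an explicit bound. Let $\pi_\theta^\sigma$ be the policy that draws a fresh $\zeta\sim\mathcal N(0,I_F)$ at each step and plays $\pi_{\theta+\sigma\zeta}(s)$.

Given $\varepsilon,\beta\in(0,1)$ and a large absolute constant $K_0$, set
$$\bar H=\max(H,m),\quad\ell=\log\frac{K_0F\bar H}{\lambda\varepsilon\beta},\quad\rho=\frac\varepsilon{H\ell},\quad\sigma=\frac\rho{\sqrt F},\quad\Gamma=\frac{H\ell^2}\lambda.$$
Run the algorithm with $M=1$, $\Theta=\mathbb R^F$, $\theta_0=0$, $\pi_t=\pi^\sigma_{\theta_t}$, and the constant parameters
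$$\eta=\frac1{\bar H},\qquad\alpha=\min\Big\{\frac{\rho^2}{FH\Gamma^2\ell^2},\ \frac{\lambda\sigma}{\bar H^2H^2\Gamma^2\ell}\Big\},\qquad d=7\alpha\Gamma H.$$

*Theorem 5.1 (Finite-time bound):* Suppose that the policies $\pi^\sigma_\theta$, $\theta\in\mathbb R^F$, have value functions in the span of the basis and satisfy the inequality in Assumption 3.2. Then $\mathbb P(\mathcal E_T\le\varepsilon)\ge1-\beta$ for
$$T=\lceil4\ell/\alpha\rceil=O\Big(\frac{FH^5\ell^9}{\lambda^2\varepsilon^2}+\frac{\sqrt F\,\bar H^2H^5\ell^7}{\lambda^3\varepsilon}\Big),$$
where the implied constant is absolute.

*Proof:* Here $\lesssim$ hides absolute constants independent of $K_0$, so a quantity $\lesssim1/\ell$ can be made as small as needed. Note that $\log T\lesssim\ell$. Lemma 4.3 applies with $\varepsilon_0=0$ and $v(\theta)$ the parameter of $V^{\pi^\sigma_\theta}$, since its proof uses neither greediness nor $R$.

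*1) Smoothing.* Write $J(\theta)$ and $B(\theta)$ for $J_t$ and $B_t$ when $\theta_t=\theta$, and let $\bar b(\theta)=\mathbb E_\zeta b(\theta+\sigma\zeta)$. The maximum in (1) is convex in $\theta$, with gradient $\gamma\phi(f(s,\pi_\theta(s)))$ almost everywhere. Hence $\nabla\bar b=-J$ at each $y$.

The Gaussian densities centered at $\theta$ and $\theta'$ are at $L^1$ distance at most $\|\theta-\theta'\|/\sigma$. So $J$ is $1/\sigma$-Lipschitz, as is $P_{\pi^\sigma_\theta}g$ for $\|g\|_\infty\le1$. Also,
$$\bar b(\theta)-B(\theta)=\gamma\sigma\,\mathbb E_\zeta[\zeta^TP_{\theta+\sigma\zeta}\phi].$$
With Jensen's inequality, this gives $B\le b\le\bar b\le B+\rho$. Differentiating the Gaussian density shows that the right side has derivative $\gamma\mathbb E_\zeta[((\zeta^Tu)\zeta-u)^TP_{\theta+\sigma\zeta}\phi]$ in the unit direction $u$. This is at most $\sqrt F+1$ in absolute value, so $B$ is $4\sqrt F$-Lipschitz.

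*2) The gain.* The parameters satisfy $m^2d/\sigma\le\lambda/2$ and $\bar H\Gamma\kappa^2d/\sigma\le7/\ell$. By (5), condition (4) holds with $t_0=0$. Since $\eta\tau\le50H/\lambda$, Lemma 4.2(i) with $r=\ell^2/250$ shows that $\max_{t\le T}\|G_t\|\le\Gamma$ with probability at least $1-\beta/2$.

Let $\varsigma$ be the first $i$ with $\|B_i\|_\infty>2$ or $\|G_i\|>\Gamma$. For $i<\varsigma$, (7) gives $\|V_{\theta_i}\|_\infty\le3H$, so $|\delta_i|\le7H$ and no clipping occurs. By (9) and (10),
$$\|e_i-e_{i-1}\|\le\kappa(4\rho+\kappa\|B_{i-1}\|_\infty)\frac d\sigma\lesssim\frac{\rho+\|B_{i-1}\|_\infty}{\bar H\Gamma\ell}.\tag{21}$$

Fix $t\le T$ and put $a_i=\alpha(1-\alpha)^{t-1-i}$. The bounds below concern the event that $t\le\varsigma$ and $\max_{i\le T}\|G_i\|\le\Gamma$. All martingale differences are multiplied by $\mathbf 1\{i<\varsigma\}$.

*3) The average variance.* For martingale differences with $\nu|X_i|\le1/2$, the inequality $e^{x-x^2}\le1+x$ on $[-1/2,1/2]$ gives
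$$\mathbb P\Big(\sum X_i>\nu\sum X_i^2+r/\nu\Big)\le e^{-r}.\tag{22}$$

Let $(U_i)$ be either $(V_{\theta_i})$ or $(V^{\pi_i})$. Then $\|U_i\|_\infty\le3H$ and, by (21), $\|U_i-U_{i-1}\|_\infty\le1$. The increment $Y_i=U_i(y_{i+1})-U_i(y_i)$ differs by at most 4 from $\delta_i$ or $\xi_i$, respectively. Since $\mathbb E[\delta_i|\mathcal F_i]=B_i(y_i)$, we have $|\mathbb E[Y_i|\mathcal F_i]|\le6$. Now
$$Q:=\sum_{i<t}a_iY_i^2=\sum_{i<t}a_i\big(U_i(y_{i+1})^2-U_i(y_i)^2\big)-2\sum_{i<t}a_iU_i(y_i)Y_i.$$
By summation by parts, the first sum on the right is at most $9\alpha H^2+6H$. The predictable part of the second term is at most $36H$. Its martingale part has $|X_i|\lesssim\alpha H^2$ and $\sum X_i^2\lesssim\alpha H^2(Q+1)$.

Apply (22) with $\nu=\ell^2/H$ and $r=\ell^2$. This gives $Q\lesssim H+(Q+1)/\ell$, so $Q\lesssim H$. Therefore, except with probability $2e^{-\ell^2}$,
$$\sum_{i<t}a_i(\delta_i^2+\xi_i^2)\lesssim H.\tag{23}$$

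*4) The residual.* Fix $y$. Taylor's theorem, (8) and $J_i^Te_i=B_i$ give
$$\begin{aligned}|\bar b(\theta_t)(y)|\le{}&(1-\alpha)^t+2\rho+\frac{\alpha\Gamma^2}{2\sigma}\sum_{i<t}a_i\delta_i^2+\Big|\sum_{i<t}a_iJ_i(y)^Tz_i\xi_i\Big|\\&+\bar H\Big|\sum_{i<t}a_iJ_i(y)^T(G_{i+1}-G_i)e_i\Big|.\end{aligned}$$
We bound the three terms containing sums in order.

- The first is $\lesssim\rho$ by (23).
- In the second, $|X_i|\le4\alpha\Gamma H$ and $\sum X_i^2\lesssim\alpha\Gamma^2H$. By (22) with $\nu=F\ell^2/\rho$ and $r=F\ell^2$, it is $\lesssim\rho$, except with probability $2e^{-F\ell^2}$.
- For the third, use (11) with $h_i=a_iJ_i(y)$, for which $\|h_i-h_{i-1}\|\le3a_id/\sigma$. The boundary terms contribute at most $4\bar H\Gamma\alpha\kappa\lesssim\rho$. By (9) and (21), the rest is $\lesssim\rho+\ell^{-1}\sum_{i<t}a_i\|B_i\|_\infty$.

As in (17), there is a deterministic set of at most $(9H/\rho)^F$ states on which the maximum of $|\bar b(\theta)|$ is within $5\rho$ of $\|\bar b(\theta)\|_\infty$, whenever $\|V_\theta\|_\infty\le4H$. This covers $\theta_t$. A union bound over these states and over $t\le T$ costs at most $\beta/2$. Thus, with probability at least $1-\beta$, for all $t\le\min(\varsigma,T)$,
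$$\|B_t\|_\infty\le c\rho+S_t,\qquad S_t=(1-\alpha)^t+\frac12\sum_{i<t}\alpha(1-\alpha)^{t-1-i}\|B_i\|_\infty,$$
where $c$ is absolute. Since $S_{t+1}\le(1-\alpha/2)S_t+\alpha c\rho/2$, we obtain
$$\|B_t\|_\infty\le e^{-\alpha t/2}+2c\rho\le2.$$
Hence $\varsigma>T$ and $\|B_T\|_\infty\lesssim\rho$. Finally, contraction and (7) give $\mathcal E_T\le2H\|b(\theta_T)\|_\infty+H\|B_T\|_\infty\lesssim\varepsilon/\ell$, so $\mathcal E_T\le\varepsilon$. ∎

## VI. AN EXAMPLE

If RLSAPI restarts its statistics every $M$ steps, its evaluation noise does not in general vanish. The natural repair is to keep the statistics, that is, to replace Steps 4 and 5 by
$$\theta_t=A_t^{-1}\Big(\theta_0+\sum_{i<t}\phi_ic_i\Big).\tag{24}$$
This can fail where Theorem 4.1(b) applies.

*Proposition 6.1 (Failure of the least squares gain):* There is a model satisfying Assumptions 3.1 and 3.2 with $\varepsilon_0=0$ and the following property. For every sufficiently large $M$ and every $\beta>0$, there is $\theta_0\in\mathbb R^2$ from which (24), with probability at least $1-\beta$, uses the worst policy at least two thirds of the time in the long run.

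*Proof:* Let $\gamma=0.9$, $\mathcal X=\{0,1\}$ and $C(s,x)=x$. Let $s_{t+1}=(x_t,\zeta_{t+1})$ with independent fair signs $\zeta_t$, and let $y_t=(s_t,x_t)$. Take $\phi=(1,U)/3$, where
$$U(y_t)=2x_{t-1}-x_t+\zeta_t/4.$$
If $V_\theta$ has slope $k$ in $U$, the greedy policy plays 1 everywhere when $k<10/9$, and 0 everywhere otherwise. These two policies have constant values 10 and 0. The assumptions hold with $R=60$ and $m=2$.

For all but $O(t/M+1)$ indices $i<t$, we have $x_{i-1}=x_i=x_{i+1}$, and then
$$(U(y_i),U(y_{i+1}),c_i)=(x_i+\zeta_i/4,\ x_i+\zeta_{i+1}/4,\ x_i).$$
For $i\ge1$, the sequences $\zeta_i$, $x_i\zeta_i$, $x_i\zeta_{i+1}$ and $\zeta_i\zeta_{i+1}$ are bounded martingale differences. By Azuma's inequality there is $t_1\ge100M$, independent of $\theta_0$, such that with probability at least $1-\beta$ all their averages are within $1/M$ of zero for all $t\ge t_1$.

Let $\bar x$ be the average of $x_0,\dots,x_{t-1}$. On this event, for $t\ge t_1$,
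$$\frac9tA_t=\frac1{10}\begin{pmatrix}1&\bar x\\\bar x&\bar x+5/8\end{pmatrix}+O(1/M),\qquad\frac3t\sum_{i<t}\phi_ic_i=\begin{pmatrix}\bar x\\\bar x\end{pmatrix}+O(1/M).$$
The data term of (24) therefore has slope
$$\frac{\bar x(1-\bar x)}{\bar x(1-\bar x)/10+1/16}+O(1/M).$$
For large $M$, this exceeds 2 whenever $\bar x\in[1/4,3/4]$.

Take $\theta_0=(0,L)$. By (20), $(A_t^{-1})_{22}\ge1/(2(1+2t)^2)$. So $\theta_0$ only increases the slope, and for large $L$ every block starting by time $t_1$ plays 0. A later block can play 1 only if it starts with $\bar x\notin[1/4,3/4]$. Since $t_1\ge100M$, induction gives $\bar x\le1/3$ for all $t\ge t_1$. ∎

## VII. CONCLUSION AND DISCUSSIONS

Vanishing evaluation errors are not needed for greedy approximate policy iteration with linear policy values. With the gain in Step 4, one transition per update gives almost sure convergence and the optimal mean square order in regular models. A fixed number of transitions does the same when excitation replaces regularity. These results concern the modified recursion, and section VI shows that the least squares gain does not share the second guarantee.

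Two quantitative questions remain. The constant $K'$ in Theorem 4.1 is not shown to be polynomial: it depends on the size of the nets and, in case (a), on a modulus of continuity. The bound of Theorem 5.1 is polynomial, but it needs linear values for perturbed policies. Its factor $H^5$ is below the $H^6$ of [5] and the $H^{14}$ of [17], which hold under different assumptions, and we do not know whether it is optimal.
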